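# Strong orthogonal arrays of arbitrary strength exist for all large indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strong orthogonal array $\mathrm{SOA}(n,m,s^t,t)$ must have $n=\lambda s^t$ runs for an integer $\lambda$, called its index. We prove that, for each number $m$ of factors, there is a constant $\lambda_0(m)$ such that these arrays exist for every $\lambda\ge\lambda_0(m)$, every $s\ge2$ and every strength $t$. The threshold obtainable from earlier existence theory grows exponentially with $t$. For fixed $s$, we show that the logarithm of the best threshold lies between constant multiples of $m$ and $m^2\log^3m$ when $m$ is large. The existence result extends to arbitrary mixed levels. The proof assigns periodic integer weights to the runs of a digital net.

## 1. Introduction

A computer experiment replaces an expensive code by a statistical model fitted to a limited number of evaluations. When there are many inputs, a useful design must spread its points well in low-dimensional projections. Latin hypercubes do so in one dimension [McKay, Beckman and Conover (1979)], and those based on orthogonal arrays do so in several [Tang (1993)]. The strong orthogonal arrays of He and Tang (2013) go further, as they are balanced on many grids of different shapes at once.

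Strong orthogonal arrays are closely related to the nets of quasi-Monte Carlo theory. An array with $\lambda s^t$ runs is a net in base $s$ when its index $\lambda$ is a power of $s$. He and Tang (2014), who characterized the arrays of strength three, stressed that the freedom to use other indices is what makes the new concept more general. They also expected the arrays to share the low discrepancy of nets, a property that concerns large strength and bounded index. This raises a basic question. Does the extra freedom in run size survive when the strength grows and the index stays bounded?

Two lines of work bear on this question. Algebraic constructions give nets of every strength, with an index that depends only on $m$ and $s$ [Faure (1982), Niederreiter (1988)]. For fixed $s$, the index can be taken to be $s^{O(m)}$ [Niederreiter and Xing (1996)]. However, if $m>s+1$ and $t\ge2$, index one is impossible, so every union of nets has an index divisible by $s$.

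General existence theorems reach all large indices, but their thresholds depend on the strength. Ray-Chaudhuri and Singhi (1988) proved such a theorem for ordinary orthogonal arrays. The probabilistic method of Kuperberg, Lovett and Peled (2017) makes it quantitative, and Schmidt and Weiß (2023) applied that method to ordered orthogonal arrays, which include an equivalent form of strong orthogonal arrays. The resulting threshold for the index is exponential in $t$. For ordinary arrays with $t+2$ factors, some dependence on $t$ is unavoidable: an $\mathrm{OA}(\lambda2^t,t+2,2,t)$ with odd $\lambda$ must have $\lambda\ge t$ [Blum, Schatz and Seiden (1970)].

We show that strong orthogonal arrays with a fixed number of factors have no such obstruction. Every index above a constant depending only on $m$ occurs, for all $s$ and all $t$. For instance, there is an odd $\lambda$ for which an $\mathrm{SOA}(\lambda2^t,4,2^t,t)$ exists for every $t$. To our knowledge, even this case is new. More generally, take any collection of grids in a mixed-level design, and let $L$ be the smallest run size that divisibility allows. Then every multiple $\lambda L$ with $\lambda\ge\lambda_0(m)$ is the run size of a design balanced on all these grids.

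Section 2 fixes the notation. Section 3 presents the existence theorems and reduces them to a statement about weighted arrays, which Section 4 constructs. Section 5 discusses what remains open. The longer proofs are in the Appendix.

## 2. Notation and background

Throughout, $m\ge2$ and logarithms are natural. For an integer vector $d$, we write $|d|$ for the sum of its coordinates.

Consider an $n\times m$ matrix with entries in $\{0,\ldots,s^t-1\}$. It is an $\mathrm{SOA}(n,m,s^t,t)$ if the following holds for every nonnegative integer vector $d=(d_1,\ldots,d_m)$ with $|d|=t$. When the entries of column $i$ are cut to their $d_i$ leading base-$s$ digits, each of the $s^t$ level combinations occurs $\lambda=n/s^t$ times. Repeated runs are allowed. For the connections with nets and ordered orthogonal arrays, see Lawrence (1996), Mullen and Schmid (1996) and He and Tang (2013).

It is convenient to treat all choices of levels together.

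**Definition 1.** A matrix with $m$ columns and entries in $\mathbb Z/L\mathbb Z$ is *$L$-balanced* if, whenever $q_1\cdots q_m$ divides $L$, reducing column $i$ modulo $q_i$ for each $i$ gives a matrix in which all level combinations occur equally often.

It suffices to check the case $q_1\cdots q_m=L$. Reversing the order of the digits gives the following.

**Lemma 1.** *An $s^t$-balanced matrix with $n$ rows and $m$ columns yields an $\mathrm{SOA}(n,m,s^t,t)$.*

We use Weil's bound in the following form [Lidl and Niederreiter (1997), Theorem 5.41]. Let $\psi$ be a multiplicative character of $\mathbb F_Q$ of order $k>1$. If a monic polynomial $F$ has $e$ distinct roots and is not a $k$th power, then
$$\Big|\sum_{z\in\mathbb F_Q}\psi(F(z))\Big|\le(e-1)\sqrt Q .$$

We also need some standard facts on group rings; see Passi (1979). Let $V$ be a finite vector space over $\mathbb F_p$. Its group ring $\mathbb Z[V]$ has basis $\{\tau_x:x\in V\}$, with $\tau_x\tau_y=\tau_{x+y}$. We identify elements of $\mathbb Z[V]$ with integer functions on $V$, and put $\Sigma_V=\sum_x\tau_x$.

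Let $I$ be the ideal generated by the elements $\tau_x-1$. We use the same letter for every $V$. Since $I/I^2\cong V$, we have $pI\subseteq I^2$. The ideal $I$ is nilpotent modulo $p$.

Let $S(V)=\bigoplus_jS^j(V)$ be the symmetric algebra over $\mathbb F_p$. For $j\ge1$ there is a surjection
$$S^j(V)\longrightarrow I^j/I^{j+1},\qquad x_1\cdots x_j\longmapsto\prod_{i=1}^j(\tau_{x_i}-1),\tag{1}$$
which is compatible with linear maps of $V$.

## 3. Existence of strong orthogonal arrays with large index

Let $\sigma(m,L)$ be the sum of $p^2$ over the primes $p<m$ that divide $L$. Our main result is as follows.

**Theorem 1.** *There is an absolute constant $c$ such that, for all $m\ge2$ and $L\ge1$, an $L$-balanced matrix with $\lambda L$ rows and $m$ columns exists for every integer*
$$\lambda\ge\exp\{c\,\sigma(m,L)\,m^2\log^3m\}.$$
*In particular, it exists for every integer $\lambda\ge\lambda_0(m)=\exp(c\,m^5\log^3m)$.*

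The theorem rests on the next result, which supplies arrays of index one if negative multiplicities are permitted.

**Proposition 1.** *Let $p<m$ be a prime. There are integers $\kappa\le B$, with $\log B=O(p^2m^2\log^3m)$, for which the following holds for every $t\ge1$. There is a matrix over $\mathbb Z/p^t\mathbb Z$ with $\kappa p^t$ rows and $m$ columns, together with integer row weights of absolute value at most $B^2$. For every nonnegative $d$ with $|d|=t$, each level combination modulo $(p^{d_1},\ldots,p^{d_m})$ occurs in exactly $\kappa$ rows, and the weights of these rows sum to one.*

The essential point is that $\kappa$ and $B$ do not depend on $t$. The deduction of Theorem 1 adds copies of a true design to a signed one, a device that goes back to Wilson (1973) and Graver and Jurkat (1973).

*Proof of Theorem 1.* Write $L=\prod_pp^{t_p}$. For a prime divisor $p<m$, take the weighted matrix of Proposition 1, with constants $\kappa_p$ and $B_p$.

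For a prime divisor $p\ge m$, use the construction of Faure (1982). The rows are the polynomials over $\mathbb F_p$ of degree less than $t_p$. The digits in column $i$, starting with the least significant, are their Taylor coefficients at the $i$th of $m$ distinct points. Give every row weight one. By Hermite interpolation, this matrix has the properties in Proposition 1 with $\kappa_p=B_p=1$.

Form all tuples consisting of one row for each prime. Combine their entries by the Chinese remainder theorem, and let the weight $W$ of a tuple be the product of the weights. Put $\kappa=\prod\kappa_p$ and $B=\prod B_p$. Whenever $q_1\cdots q_m=L$, each level combination occurs in $\kappa$ rows of total weight one. Moreover, $|W|\le B^2$.

Let $\lambda\ge B^4$, and write $\lambda=\mu\kappa+\nu$ with $0\le\nu<\kappa$. Then $\mu\ge\kappa B^2$, so $\mu+\nu W\ge0$. Repeat each row $\mu+\nu W$ times. Every level combination now occurs $\mu\kappa+\nu=\lambda$ times. Finally, $\log B=O(\sigma(m,L)m^2\log^3m)$ and $\sigma(m,L)\le m^3$. $\square$

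For given $m$ and $s$, let $\lambda^*(m,s)$ be the least positive integer such that an $\mathrm{SOA}(\lambda s^t,m,s^t,t)$ exists for all $\lambda\ge\lambda^*(m,s)$ and all $t\ge1$.

**Theorem 2.** *An $\mathrm{SOA}(\lambda s^t,m,s^t,t)$ exists for all $s\ge2$, all $t\ge1$ and all $\lambda\ge\lambda_0(m)$. Furthermore, there is a constant $c_s$, depending only on $s$, such that*
$$\lfloor m/(2s^2)\rfloor\log2\ \le\ \log\lambda^*(m,s)\ \le\ c_s\,m^2\log^3m .$$

*Proof.* The first assertion and the upper bound follow from Theorem 1 and Lemma 1. For the lower bound, let $e=\lfloor m/(2s^2)\rfloor$ and assume $e\ge1$. The leading digits of an $\mathrm{SOA}(\lambda s^{2e},m,s^{2e},2e)$ form an ordinary orthogonal array of strength $2e$. The inequality of Rao (1947) gives
$$\lambda s^{2e}\ge\binom me\ge(m/e)^e\ge(2s^2)^e,$$
so $\lambda\ge2^e$. $\square$

We next allow mixed levels. Suppose that the level of factor $i$ is a string of digits with radices $s_{i,1},\ldots,s_{i,k_i}$, the most significant digit coming first. A vector $d$ with $0\le d_i\le k_i$ specifies a grid, obtained by keeping $d_i$ digits of factor $i$. This grid has $\prod_i\prod_{j\le d_i}s_{i,j}$ cells. A design is balanced on the grid if all its cells contain equally many runs.

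**Theorem 3.** *Take any radices for $m$ factors and any nonempty collection of grids. Let $L$ be the least common multiple of their numbers of cells. A design balanced on all these grids has a run size divisible by $L$. Such a design exists with $\lambda L$ runs for every $\lambda\ge\lambda_0(m)$.*

*Proof.* Necessity is clear. Take the matrix of Theorem 1, and represent its entries by nonnegative integers. Expand an entry of column $i$ as
$$x=x_1+x_2s_{i,1}+x_3s_{i,1}s_{i,2}+\cdots,$$
and use $x_1,\ldots,x_{k_i}$ as the digits of factor $i$. Keeping $d_i$ digits amounts to reducing $x$ modulo $s_{i,1}\cdots s_{i,d_i}$, so Definition 1 applies. $\square$

The arrays can also be chosen so that a design may be enlarged indefinitely.

**Corollary 1.** *Let $s\ge2$ and $\lambda\ge\lambda_0(m+1)$. There is an infinite sequence of runs, each consisting of $m$ infinite base-$s$ digit strings, with the following property. For every $t\ge1$ and $j\ge0$, runs $j\lambda s^t+1,\ldots,(j+1)\lambda s^t$, cut to $t$ digits, form an $\mathrm{SOA}(\lambda s^t,m,s^t,t)$.*

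*Proof.* Sort the rows of an $\mathrm{SOA}(\lambda s^T,m+1,s^T,T)$ by the last column, and delete that column. The result has the stated property for all blocks that it contains with $t\le T$. There are finitely many arrays with this property for each $T$. Keeping the first $\lambda s^{T-1}$ rows and $T-1$ digits of such an array gives one for $T-1$. König's lemma now gives the sequence. $\square$

A bounded index also yields the order of discrepancy anticipated by He and Tang (2014). Place each run anywhere in its cell of side $s^{-t}$ in $[0,1)^m$. The standard argument for nets [Niederreiter (1992), Chapter 4] gives
$$nD_n^*\le\lambda(st+1)^{m-1},$$
where $D_n^*$ is the star discrepancy.

To see this, note that the bound holds for one factor. In general, split the last side of an anchored box into at most $s-1$ intervals of length $s^{-k}$ for each $k\le t$, and a remainder. Each interval selects an array with $m-1$ factors, strength $t-k$ and index $\lambda$, to which induction applies. The remainder contributes at most $\lambda$. Thus, for fixed $m$, $s$ and $\lambda$, the arrays of Theorem 2 have $D_n^*=O(n^{-1}(\log n)^{m-1})$.

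## 4. Construction of the weighted arrays

This section proves Proposition 1. The unweighted matrix is a digital net built from local expansions of rational functions, in the manner of Niederreiter (1988) and Niederreiter and Xing (1996).

The weight of a run depends only on the residue of its function modulo a fixed polynomial. Modulo that polynomial, the conditions imposed by a vector $d$ are periodic in $d$. The requirements for all strengths therefore reduce to one finite system of linear equations, which we solve in integers.

Fix a prime $p<m$. Let $Q=p^r$ be the least power of $p$ with $Q\ge(10m)^6$, and put $\ell=\lceil5m\log Q\rceil$. Let $\rho$ be the least power of $p$ with $\rho\ge2p\ell$. Set
$$N=2\ell\rho,\qquad M=(Q-1)\rho,\qquad b=r(\rho-m).$$
Then $\log Q=O(\log m)$, $\ell\le2Q^{1/3}$ and $\rho\le2p^2\ell\le Q$. We shall also use
$$b>p\ell,\qquad b\ge r\ell+m.\tag{2}$$
Choose distinct elements $\beta_1,\ldots,\beta_m$ of $\mathbb F_Q$.

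**Lemma 2.** *There are $2\ell$ distinct elements $z_1,z_1',\ldots,z_\ell,z_\ell'$ of $\mathbb F_Q\setminus\{\beta_1,\ldots,\beta_m\}$ with the following property. For every $\gamma\in(\mathbb F_Q^*)^m$, one can choose $y_j\in\{z_j,z_j'\}$ so that*
$$\prod_{j=1}^{\ell}(y_j-\beta_i)=\gamma_i\qquad(i=1,\ldots,m).$$

Define
$$H(x)=\prod_{j=1}^{\ell}(x-z_j)^\rho(x-z_j')^\rho,\qquad X=\mathbb F_Q[x]/(H).$$
Thus $H$ has degree $N$, and $X$ has dimension $rN$ over $\mathbb F_p$.

Let $R$ be the ring of rational functions over $\mathbb F_Q$ that are regular away from $\beta_1,\ldots,\beta_m$, including at infinity. Reduction modulo $H$ maps $R$ into $X$.

Fix a basis of $\mathbb F_Q$ over $\mathbb F_p$. For $f\in R$ and $j\in\mathbb Z$, let $f_{i,rj},\ldots,f_{i,rj+r-1}$ be the coordinates of the coefficient of $(x-\beta_i)^j$ in the Laurent expansion of $f$ at $\beta_i$. For $a\in\mathbb Z^m$, define the $\mathbb F_p$-space
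$$\mathcal L(a)=\{f\in R:\ f_{i,j}=0\text{ for all }i\text{ and all }j<-a_i\}.$$
Let $K(a)$ be its image in $X$, and put
$$\mathcal K_k=\{K(a):\ |a|=r(N-1)-k\}.$$

**Lemma 3.**

(i) *If $|a|\ge rm$, then $\mathcal L(a)$ has dimension $|a|+r$ over $\mathbb F_p$.*

(ii) *If $|a|\le r(N-1)-rm+m$, then reduction modulo $H$ is injective on $\mathcal L(a)$.*

(iii) *If $\varepsilon\in\mathbb Z^m$ and $|\varepsilon|=0$, then $K(a+rM\varepsilon)=K(a)$.*

*Consequently, for $rm\le k\le b$, the family $\mathcal K_k$ has at most $(rM)^m$ members, each of codimension $k$ in $X$.*

The next lemma separates one member of this family from all the others by polynomials of low degree. Independence of tensor powers plays a similar role in the work of Gowers and Wolf (2010) on systems of linear forms.

**Lemma 4.** *Let $rm<k\le b$ and $K\in\mathcal K_k$. There are $e_1,\ldots,e_m\in X$, linearly independent modulo $K$ over $\mathbb F_p$, such that:*

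(i) *$K+\mathbb F_pe_i\in\mathcal K_{k-1}$ for each $i$;*

(ii) *for $j\ge r\ell$, every $\varphi\in S^j(X/K)$ has a preimage $\psi\in S^j(X)$ such that $e_1\cdots e_m\psi$ maps to zero in $S(X/K')$ for every $K'\in\mathcal K_k\setminus\{K\}$.*

This separation allows us to correct errors one subspace at a time, and leads to the required weights.

**Proposition 2.** *There is a function $w:X\to\mathbb Z$, with $|w|\le|X|^2$, whose sum over every coset of every $K\in\mathcal K_b$ is one.*

Lemmas 2–4 and Proposition 2 are proved in the Appendix.

*Proof of Proposition 1.* Put $a=(r(N-1)-b+t,0,\ldots,0)$. The rows are indexed by $f\in\mathcal L(a)$. Row $f$ has weight $w(f\bmod H)$, and its entry in column $i$ is
$$\sum_{j=0}^{t-1}f_{i,j-a_i}\,p^j,$$
where digits are represented by $0,\ldots,p-1$.

Let $d$ be nonnegative with $|d|=t$. Recording the first $d_i$ digits in each column $i$ defines a linear map $\mathcal L(a)\to\mathbb F_p^t$ with kernel $\mathcal L(a-d)$. By Lemma 3(i), the map is onto and its fibres have $\kappa=p^{rN-b}$ elements.

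By Lemma 3(ii), reduction modulo $H$ takes each fibre bijectively onto a coset of $K(a-d)\in\mathcal K_b$. Its total weight is therefore one. We may take $B=|X|$, for which
$$\log B=2\ell\rho\log Q=O(p^2m^2\log^3m).\qquad\square$$

## 5. Discussion and future work

He and Tang (2014) asked how far their work on strength three extends to higher strengths. Theorems 2 and 3 settle the existence question at every strength, provided the index is large in terms of the number of factors. In this range, divisibility is the only restriction on the run size.

The constants in our construction are much too large for it to be a practical source of designs. The theorems also say nothing about small indices, where results such as the two 54-run arrays of He and Tang (2014) require different methods.

The main open problem is the order of $\log\lambda^*(m,s)$ for fixed $s$. The nets of Niederreiter and Xing (1996) show that some index of size $\exp(O(m))$ works for all strengths. We do not know whether every index beyond that size works. The quadratic factor in our upper bound arises because $H$ has about $m\log m$ distinct roots, each of multiplicity about $m\log m$. A version of Lemma 4 for a modulus of smaller degree would improve the bound directly.

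## Appendix

**Proof of Lemma 2.** We use random subset products, following an idea of Erdős and Rényi (1965). Choose the $2\ell$ points independently and uniformly from $\mathbb F_Q\setminus\{\beta_1,\ldots,\beta_m\}$. They fail to be distinct with probability at most $2\ell^2/(Q-m)<1/2$.

For a character $\chi$ of $G=(\mathbb F_Q^*)^m$, abbreviate $\chi(z-\beta_1,\ldots,z-\beta_m)$ to $\chi[z]$. If $\chi$ is nontrivial, then
$$\chi[z]=\psi\Big(\prod_i(z-\beta_i)^{k_i}\Big),$$
where $\psi$ has order $Q-1$ and the exponents $0\le k_i\le Q-2$ are not all zero. Weil's bound gives $|\mathbb E\chi[z]|\le m\sqrt Q/(Q-m)\le1/2$. Hence
$$\mathbb E\left|\frac{\chi[z_j]+\chi[z_j']}2\right|^2=\frac{1+|\mathbb E\chi[z]|^2}{2}\le\frac58 .$$
By independence and the Cauchy–Schwarz inequality,
$$\mathbb E\sum_{\chi\ne1}\prod_{j=1}^\ell\left|\frac{\chi[z_j]+\chi[z_j']}2\right|\le Q^m(5/8)^{\ell/2}<\frac12 .$$
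There is therefore a choice of distinct points for which the sum is less than one. The proportion of the $2^\ell$ selections that give $\gamma$ equals
$$\frac1{|G|}\sum_\chi\overline{\chi(\gamma)}\prod_{j=1}^\ell\frac{\chi[z_j]+\chi[z_j']}2,$$
which is then positive. $\square$

**Proof of Lemma 3.** For $\alpha\in\mathbb Z^m$, write $g_\alpha=\prod_i(x-\beta_i)^{\alpha_i}$. Then
$$\mathcal L(r\alpha)=g_\alpha^{-1}\{F\in\mathbb F_Q[x]:\deg F\le|\alpha|\}.\tag{A.1}$$
If $|\alpha|\ge0$, this space has dimension $r|\alpha|+r$ over $\mathbb F_p$.

The space $\mathcal L(a)$ lies between $\mathcal L(r\lfloor a/r\rfloor)$ and $\mathcal L(r\lceil a/r\rceil)$, where rounding is coordinatewise. Increasing one coordinate by one raises the dimension by at most one. If $|a|\ge rm$, then (A.1) gives the dimensions at both ends, and shows that every intermediate step raises the dimension by exactly one. This proves (i).

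Under the hypothesis of (ii), we have $|\lceil a/r\rceil|\le N-1$. Injectivity follows from (A.1), since $\deg H=N$.

For (iii), observe that $g_{M\varepsilon}$ is a unit of $R$. Its expansion at $\beta_i$ has leading term exactly $(x-\beta_i)^{M\varepsilon_i}$, because $Q-1$ divides $M$. Multiplication by it therefore maps $\mathcal L(a+rM\varepsilon)$ onto $\mathcal L(a)$. The function $g_{(Q-1)\varepsilon}$ takes the value one at each root of $H$. As $\rho$ is a power of $p$, its $\rho$th power $g_{M\varepsilon}$ is congruent to one modulo $H$. Thus the two spaces have the same image in $X$. $\square$

**Proof of Lemma 4.** Write $K=K(a)$ with $|a|=r(N-1)-k$, and put $\alpha=\lfloor a/r\rfloor$. For each $K'\in\mathcal K_k\setminus\{K\}$, fix $a'$ with $K'=K(a')$ and $|a'|=|a|$, and put $\alpha'=\lfloor a'/r\rfloor$.

Call $K'$ *near* if every coordinate of $\alpha'-\alpha$ is congruent modulo $M$ to an integer of absolute value less than $\rho$. Otherwise call it *far*. The vectors $e_i$ will deal with the near subspaces, and $\psi$ with the far ones.

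*Step 1: the near subspaces.* Let $1_i$ be the $i$th unit vector, and put $a^{(i)}=a-r\rho\sum_{j\ne i}1_j$. Since $|a^{(i)}|\ge r(N-1-m\rho)\ge rm$, Lemma 3(i) provides
$$f^{(i)}\in\mathcal L(a^{(i)}+1_i)\setminus\mathcal L(a^{(i)}).$$
Let $e_i$ be its image in $X$.

The digit indexed by $(i,-a_i-1)$ is nonzero on $f^{(i)}$. It vanishes on $\mathcal L(a)$ and on $f^{(j)}$ for $j\ne i$. Hence the $f^{(i)}$ are independent modulo $\mathcal L(a)$. They all lie in $\mathcal L(a+\sum_i1_i)$, on which reduction is injective by Lemma 3(ii). So the $e_i$ are independent modulo $K$, and $K+\mathbb F_pe_i=K(a+1_i)$. This proves (i).

Suppose that $K'$ is near. Write $\alpha'-\alpha=M\varepsilon+\delta$, where every $\delta_i$ has absolute value less than $\rho$. The sums $|\alpha|$ and $|\alpha'|$ differ by at most $m$, and $m+m\rho<M$. Therefore $|\varepsilon|=0$.

By Lemma 3(iii), we may replace $a'$ by $a'-rM\varepsilon$. Then $a_j'\ge a_j-r\rho$ for all $j$. Since $a'\ne a$ and $|a'|=|a|$, some $i$ has $a_i'>a_i$. For this $i$ we have $e_i\in K'$. Thus $e_1\cdots e_m$ maps to zero in $S(X/K')$.

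*Step 2: an independence statement.* In variables $x_1,\ldots,x_\ell$, put
$$u_i=\prod_{j=1}^\ell(x_j-\beta_i)\qquad(i=1,\ldots,m).$$
Up to sign, these are the values at the $\beta_i$ of the monic polynomial with roots $x_1,\ldots,x_\ell$. Since $\ell\ge m$, they are independent affine functions of the elementary symmetric polynomials. Complete them to a system of affine coordinates $(u,v)=(u_1,\ldots,u_m,v_1,\ldots,v_{\ell-m})$ on the space of those monic polynomials.

Let $\Phi\in\mathbb F_Q[u_1^{\pm1},\ldots,u_m^{\pm1},v]$ have degree less than $\rho$ in each $v_j$. Suppose that it becomes zero in
$$A=\mathbb F_Q[x_1,\ldots,x_\ell]/(H(x_1),\ldots,H(x_\ell)).$$
We claim that
$$\Phi\in(u_1^M-1,\ldots,u_m^M-1).\tag{A.2}$$

Fix $\gamma\in(\mathbb F_Q^*)^m$, and choose $y=(y_1,\ldots,y_\ell)$ as in Lemma 2, so that $u(y)=\gamma$. The $y_j$ are distinct. Hence the Jacobian of $(u,v)$ at $y$, a nonzero multiple of a Vandermonde determinant, does not vanish. It follows that
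$$\mathbb F_Q[[x-y]]=\mathbb F_Q[[u-\gamma,\ v-v(y)]].$$
Because $\rho$ is a power of $p$, the ideal generated by the $\rho$th powers of a set of local coordinates does not depend on those coordinates. So $\Phi$ belongs to the ideal generated by the $(u_i-\gamma_i)^\rho$ and the $(v_j-v_j(y))^\rho$.

The degree restriction now shows that every coefficient of $\Phi$, as a polynomial in $v$, vanishes modulo the $(u_i-\gamma_i)^\rho$. This holds for every $\gamma$. Since $U^M-1=\prod_{\xi\in\mathbb F_Q^*}(U-\xi)^\rho$, the Chinese remainder theorem gives (A.2).

*Step 3: the far subspaces over $\mathbb F_Q$.* Put $J=K(r\alpha)\subseteq K$ and $J'=K(r\alpha')\subseteq K'$. These are $\mathbb F_Q$-subspaces. Write $S_Q$ for the symmetric algebra over $\mathbb F_Q$. We claim that every element of $S_Q^\ell(X/J)$ has a preimage in $S_Q^\ell(X)$ that vanishes in $S_Q^\ell(X/J')$ for all far $K'$.

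Identify $X$ with its dual through the nondegenerate pairing that sends $(f,g)$ to the coefficient of $x^{N-1}$ in $fg\bmod H$. By (A.1) and a dimension count,
$$J^\perp=g_\alpha\{F:\deg F<h\},\qquad h=N-1-|\alpha|\le k/r+m\le\rho .$$

A linear functional on $S_Q^\ell(X/J)$ is a symmetric tensor in $(J^\perp)^{\otimes\ell}\subseteq A$. It therefore has the form $u^\alpha F$, where $F$ is a symmetric polynomial of degree less than $h$ in each $x_j$. Such an $F$ has total degree less than $h$ in the elementary symmetric polynomials, and hence total degree less than $\rho$ in $(u,v)$. The same description applies to each $J'$.

By duality, the claim follows if every relation
$$u^\alpha F+\sum_{K'\text{ far}}u^{\alpha'}F_{K'}=0\quad\text{in }A$$
of this form has $F=0$. By (A.2), the left side vanishes as a polynomial in $(u,v)$ when the exponents of $u$ are read modulo $M$.

The exponents in the first term lie in $\alpha+\{0,\ldots,\rho-1\}^m$, and those in the term for $K'$ lie in $\alpha'+\{0,\ldots,\rho-1\}^m$. As $K'$ is far, these two sets are disjoint modulo $M$. The elements of the first set are also distinct modulo $M$. Thus $F=0$.

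*Step 4: descent to $\mathbb F_p$.* Let $\mathfrak a$ be the homogeneous ideal of $S(X)$ consisting of the elements that vanish in $S(X/J')$ for all far $K'$.

Extension of scalars splits $\mathbb F_Q\otimes_{\mathbb F_p}X$ into $r$ Galois conjugates of $X$, and splits $J$ and each $J'$ compatibly. Accordingly, $\mathbb F_Q\otimes S(X/J)$ is a tensor product of $r$ conjugates of $S_Q(X/J)$. By Step 3 and its conjugates, the image of $\mathbb F_Q\otimes\mathfrak a$ in this algebra contains the degree-$\ell$ part of each factor.

That image is an ideal, and every monomial of degree at least $r\ell$ has degree at least $\ell$ in some factor. So the image contains everything of degree at least $r\ell$. Surjectivity of a linear map is unaffected by extending scalars. Hence, for $j\ge r\ell$, the degree-$j$ part of $\mathfrak a$ maps onto $S^j(X/J)$, and thus onto $S^j(X/K)$.

Choose $\psi\in\mathfrak a$ of degree $j$ with image $\varphi$. It vanishes in $S(X/K')$ for every far $K'$. Together with Step 1, this proves (ii). $\square$

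**Proof of Proposition 2.** Let $\pi_K:\mathbb Z[X]\to\mathbb Z[X/K]$ be summation over cosets. For $w\in\mathbb Z[X]$ and $K\in\mathcal K_k$, where $rm\le k\le b$, define the error
$$E_K(w)=p^{b-k}\Sigma_{X/K}-\pi_K(w).$$
If $K\subseteq K'$ are two such subspaces, then $E_{K'}(w)$ is the image of $E_K(w)$.

We first prove by induction that, for each $j\ge b$, there is a $w$ whose errors all lie in $I^j$.

*Step 1: the initial weights.* Take $w=p^b\tau_0$. The element $\Sigma_{X/K}$ is a product of $k$ factors, each belonging to $p+I$. Since $pI\subseteq I^2$, we get $\Sigma_{X/K}-p^k\in I^k$. Therefore
$$E_K(w)=p^{b-k}(\Sigma_{X/K}-p^k)\in I^b.$$

Now suppose that all errors lie in $I^j$, where $j\ge b$. We shall add elements of $I^j$ to $w$, treating $k=rm,\ldots,b$ in turn. Such additions keep all errors in $I^j$.

*Step 2: codimension $rm$.* Let $\Xi$ be the set of nontrivial characters of $X$ that are trivial on some member of $\mathcal K_{rm}$. By Lemma 3,
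$$|\Xi|\le(rM)^mQ^m\le Q^{4m}.$$
Hence $j>p\ell\ge p\log|\Xi|$ by (2).

Let $\zeta$ be a primitive $p$th root of unity. Extend characters linearly to the group ring. If $\xi\in\Xi$ is trivial on $K\in\mathcal K_{rm}$, then
$$\xi(w)=-\xi(E_K(w))\in(1-\zeta)^j\mathbb Z[\zeta].$$

Choose $x_1,\ldots,x_j$ independently and uniformly from $X\setminus\ker\xi$. If $\xi'$ is not a power of $\xi$, then $\xi'(x_i)=1$ with probability $1/p$. Since $|\Xi|(1-1/p)^j<1$, we can fix the $x_i$ so that every such $\xi'\in\Xi$ vanishes on $\prod_i(\tau_{x_i}-1)$.

The value of $\xi$ on this product is a unit multiple of $(1-\zeta)^j$. Multiplying the product by a suitable integer polynomial in $\tau_{x_1}$ therefore gives $\eta_\xi\in I^j$ with $\xi(\eta_\xi)=-\xi(w)$. By Galois conjugation, the same equality holds for all nontrivial powers of $\xi$.

Add one such element to $w$ for each class of characters under taking powers. All characters in $\Xi$ now vanish on $w$, and the total weight is still $p^b$. By Fourier inversion, $E_K(w)=0$ for every $K\in\mathcal K_{rm}$.

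*Step 3: larger codimensions.* Let $rm<k\le b$, and suppose that all errors at codimension $k-1$ lie in $I^{j+1}$. Fix $K\in\mathcal K_k$, and take $e_1,\ldots,e_m$ from Lemma 4. Extend their images to a basis of $X/K$.

For $i\le m$, let $\theta_i$ be the ring endomorphism of $\mathbb Z[X/K]$ induced by sending $e_i$ to zero and fixing the other basis vectors. It factors through the quotient by $K+\mathbb F_pe_i\in\mathcal K_{k-1}$, so $\theta_i(E_K(w))\in I^{j+1}$. The $\theta_i$ preserve the powers of $I$. Consequently,
$$E_K(w)\equiv(1-\theta_1)\cdots(1-\theta_m)E_K(w)\pmod{I^{j+1}}.$$

Express $E_K(w)$ as an integer combination of monomials of degree at least $j$ in the elements $\tau_e-1$, with $e$ running through the basis. The operator on the right keeps exactly the monomials that involve each of $e_1,\ldots,e_m$. Under (1), the class of $E_K(w)$ is thus the image of $e_1\cdots e_m\varphi$ for some $\varphi\in S^{j-m}(X/K)$.

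By (2), $j-m\ge r\ell$, so Lemma 4 supplies a preimage $\psi$ of $\varphi$. Let $\eta_K\in I^j$ represent $e_1\cdots e_m\psi$ under (1). Modulo $I^{j+1}$, we then have
$$\pi_K(\eta_K)\equiv E_K(w),\qquad \pi_{K'}(\eta_K)\equiv0\quad(K'\in\mathcal K_k,\ K'\ne K).$$
After adding $\sum_{K\in\mathcal K_k}\eta_K$ to $w$, all errors at codimension $k$ lie in $I^{j+1}$.

Once $k=b$ has been treated, all errors lie in $I^{j+1}$, because each subspace under consideration contains a member of $\mathcal K_b$. This completes the induction on $j$.

*Step 4: an exact solution.* Consider the homomorphism
$$\pi=(\pi_K):\mathbb Z[X]\longrightarrow\bigoplus_{K\in\mathcal K_b}\mathbb Z[X/K],$$
and let $T=(\Sigma_{X/K})_K$. Since $I$ is nilpotent modulo $p$, the induction shows that the class of $T$ in the cokernel of $\pi$ is divisible by every power of $p$.

On the other hand, $\pi(\Sigma_X)=\kappa T$ with $\kappa=p^{rN-b}$, so this class is killed by a power of $p$. The cokernel is finitely generated, and hence the class is zero. There is therefore an integer function $w_0$ with $\pi(w_0)=T$.

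*Step 5: the size of the weights.* Let $\mathcal N$ be the space of real functions on $X$ that sum to zero on every coset of every $K\in\mathcal K_b$. Let $P$ be the orthogonal projection onto $\mathcal N$.

The complexification of $\mathcal N$ is spanned by the characters that are nontrivial on every $K\in\mathcal K_b$. This set of characters is stable under Galois conjugation. The entries of $|X|P$ are sums of values of these characters, so they are integers.

The function $g=w_0-1/\kappa$ belongs to $\mathcal N$. Choose an integer function $y$ with $\|g/|X|-y\|_\infty\le1/2$, and set $w=w_0-|X|Py$. Then $w$ is integer-valued, $\pi(w)=T$, and
$$\|w-1/\kappa\|_\infty\le\|P(g-|X|y)\|_2\le\tfrac12|X|^{3/2}.$$
It follows that $|w|\le|X|^2$. $\square$
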